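\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\step}[2]{\par\vspace{2mm}\noindent\textbf{Step #1: #2}\par\vspace{2mm}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\wid}{width}

\begin{document}

\title[High Rollers in the Long Run]{High Rollers in the Long Run: A Small-Take Entropy Law for Repeated Parimutuel Wagering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Do large-scale bettors eventually cost the house money? Bayraktar and Munk raised this question, but their static game could not address it. We repeat their game and let bankrolls carry over. Diffuse (ordinary) players are risk-neutral with fixed beliefs, and each round contains so many events that luck averages out. Our main result concerns a crowd with a fixed stock of money and no ties among its preferred bets. As the house take tends to zero, the largest share of this money that atomic (large-scale) players can win tends to $1-e^{-I}$, where $I$ is an explicit relative entropy measuring the crowd's bias. Neither collusion nor foresight is needed: $m$ correctly informed competitors who play a Nash equilibrium of each round attain the bound when $m\to\infty$ and the take is $o(1/m)$. Two further results apply when the true probabilities lie in the support of the crowd's beliefs. If money arrives at a constant rate, then at every take, no atomic strategy earns a positive long-run profit per round. If the stock is fixed and exactly correct beliefs carry no mass, the house can secure nearly all of it by lowering its take slowly.
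\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Consider a racetrack whose customers return day after day. Its payoffs are {\it parimutuel}: the {\it house} removes a fraction $1-\kappa$ of the pool, called the {\it take}, and a unit wager on the winning outcome returns
\begin{equation}\label{words1}
\kappa\left(\frac{\text{Size of the Pool}}{\text{Amount Wagered on the Winning Outcome}}\right).
\end{equation}
The house is paid on volume, so it has a reason to welcome large-scale bettors. It also has a reason to fear them, since over any stretch of days,
\begin{equation}\label{words2}
\text{House's Revenue}=\text{Ordinary Bettors' Losses}-\text{Large-Scale Bettors' Profits}.
\end{equation}

Bayraktar and Munk (\cite{BM}) describe the resulting narrative. Large-scale bettors enlarge the pool at first, but they wear down the ordinary bettors, and in the end the house earns less. To examine it, they introduced a game between a continuum of {\it diffuse} players and one {\it atomic} player who wager on two outcomes. They proved that an equilibrium exists exactly when $\kappa>1/2$, and that it is unique. As they point out, the eventual decline in revenue cannot be seen in a static model.

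Does the decline occur, and how large is it? We answer these questions in a repeated version of their game, with any number of outcomes, of atomic players, and of recurring classes of events. Diffuse players keep their beliefs and reinvest their winnings. Each round contains many independent events, and we replace their empirical frequencies by the true probabilities.

Our main result, Theorem \ref{main}, treats a crowd with one unit of money. Suppose that, at fair odds, each diffuse player has a unique preferred outcome in every class, which we call her {\it pick}. Let $I$ be the least relative entropy needed to reweight the crowd so that every outcome is picked with its true probability. As the take tends to zero, the most that atomic players can win, by any strategy and over any horizon, tends to
\[
1-e^{-I}.
\]
This amount is also won by $m$ correctly informed, short-sighted competitors, provided that $m\to\infty$ and $m(1-\kappa)\to0$. Competition drives their profit in each round to zero, yet their total profit approaches that of a perfectly patient cartel. In the two-outcome setting of \cite{BM}, the house would have collected the whole unit without them (Corollary \ref{narrative}). Their winnings therefore come entirely at its expense. For the first example in \cite{BM}, revenue rises ninefold in the first round, while total revenue falls by about $83\%$.

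The conclusion reverses when the crowd makes regular deposits. Theorem \ref{open} holds at every take. It bounds the atomic players' long-run profit in terms of the error of the {\it most accurate} diffuse players, however few these are. In the setting of \cite{BM}, the bound is zero, and no atomic strategy brings long-run revenue below its undisturbed steady-state level.

Theorem \ref{anneal} offers the house a remedy when there are no deposits. If the truth lies in the support of the crowd's beliefs and is not an atom, a slowly declining take secures nearly all of the money against all atomic strategies. The house does not have to know the probabilities or identify the atomic players.

The entropy formula is a small-take limit, and we do not determine the exact value at a fixed take. We also do not model diffuse players who learn, or who are surprised by the final odds.

Section \ref{lit} reviews earlier work, and Section \ref{model} sets up the game. Section \ref{results} contains the theorems, which we illustrate in Section \ref{examples}. The longer proofs are in Appendices \ref{appA}--\ref{appC}.

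\section{Related Literature}\label{lit}

Parimutuel equilibrium among risk-neutral, budget-constrained price takers goes back to Eisenberg and Gale (\cite{EG}). Watanabe studied a continuum of bettors facing a take (\cite{Wat}). Isaacs solved the problem of one large bettor (\cite{Isaacs}), and games among several large bettors appear in \cite{CQ} and \cite{OS}. Thrall found that the profits of identical bettors who wager in sequence vanish as their number grows (\cite{Thrall}; see the account in \cite{BM}). Like \cite{BM}, these papers concern a single event. The first-order conditions in Appendix \ref{appA} are of the kind they use.

The evolution of wealth in repeated betting is the subject of the market selection literature (\cite{Kelly}; \cite{BE}; \cite{EHS}; \cite{Kets}; \cite{Massari}). Its usual questions are who survives and whether prices become correct. Beygelzimer, Langford, and Pennock showed that a market of Kelly bettors forecasts almost as well as its best member (\cite{BLP}). Badulina, Shatilovich, and Zhitlukhin proved that a pool with no take has asymptotically correct prices when some participant keeps wagering in the correct proportions, whatever the others do (\cite{BSZ}). Kajii and Watanabe included a take and obtained a favorite-longshot bias (\cite{KW}). Leoni studied the survival of a trader with market power (\cite{Leoni}).

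We borrow two ideas from this work. One is the use of Gibbs' inequality to control logarithmic wealth. The other is that accurate bettors would become impossibly rich if prices were often wrong. The latter does not by itself bound a large trader's profit, because the pool may be largest in the few rounds in which prices are wrong. Whether such a trader can manufacture profitable occasions is the manipulation problem of Hart (\cite{Hart}) and Jarrow (\cite{Jarrow}).

Our $I$ is the value of an information projection in the sense of Csisz\'ar (\cite{Csiszar}), and its dual formula is standard. With one class of events, the potential in our proof is a weighted geometric mean of bankrolls. It resembles the invariant of a constant-mean market maker (\cite{AC}). To our knowledge, these literatures have not determined how a crowd's money is ultimately divided between large bettors and the house.

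\section{Model Details}\label{model}

Each event has $n\ge2$ outcomes and belongs to one of $k\ge1$ {\it classes}. Let $\Delta$ be the set of probability vectors on $\{1,\dots,n\}$, and let $\Theta=\Delta^k$. The true probabilities form a point $q=(q^1,\dots,q^k)\in\Theta$ whose smallest entry $q_{\min}$ is positive. A diffuse player's beliefs form a point $p\in\Theta$, which can be thought of as a handicapping method. Beliefs are distributed according to a Borel probability measure $\mu$. At time $t$, the players with beliefs in a Borel set $A$ hold the wealth
\[
W_t(A)=\int_A x_t\,d\mu ,\qquad\text{and we write } W_t=W_t(\Theta).
\]

Rounds $t=0,1,2,\dots$ run through the classes cyclically. A round consists of many independent events of one class, over which all wagers are spread evenly. We idealize this by assuming that Outcome $i$ occurs in exactly a fraction $q_i^c$ of the events in a round of class $c$. Within a round, we omit the superscript $c$. The parameter $\kappa\in(0,1)$ is constant except in Theorem \ref{anneal}, and we set
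\[
M=\frac{1-\kappa}{\kappa}.
\]

Let $Q$ denote the pool net of the take. Let $\pi_i$ be the price of a unit payoff on Outcome $i$, that is, the reciprocal of (\ref{words1}).

\begin{defn}\label{round}
A {\it round} at time $t$ is described by prices $\pi\in(0,\infty)^n$, a number $Q\ge0$, the atomic players' total wagers $a\in\mathbb R^n_{\ge0}$, and a Borel map $f:\Theta\to\mathbb R^n_{\ge0}$ such that
\begin{enumerate}
\item for every $p$, the vector $f(p)$ maximizes $\sum_i y_i(p_i/\pi_i-1)$ over $y\ge0$ with $\sum_iy_i\le1$;
\item $\sum_i\pi_i=1/\kappa$, and $d_i+a_i=\pi_iQ$ for all $i$, where $d_i=\int f_i\,x_t\,d\mu$.
\end{enumerate}
\end{defn}

Condition (i) is the diffuse players' equilibrium condition from \cite{BM}: $f_i(p)$ is the fraction of wealth wagered on Outcome $i$. Condition (ii) restates (\ref{words1}).\footnote{As in the equilibria of \cite{BM}, every outcome is backed when the pool is nonempty. We allow an empty pool only if there are prices at which the diffuse players are content to abstain. This excludes the null equilibrium, in which nobody bets merely because nobody else does.} The house receives $MQ$, and a diffuse player's wealth is multiplied by
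\[
R_t(p)=1+\sum_i f_i(p)\left(\frac{q_i}{\pi_i}-1\right).
\]

\begin{defn}\label{play}
A {\it play} is a sequence of rounds with $x_{t+1}=R_tx_t+\delta$. In a {\it closed pool}, $\delta=0$ and $x_0\equiv1$. In an {\it open pool}, $\delta=1$ and $x_0\ge1$ is any integrable function.
\end{defn}

Since returns compound and a diffuse player cannot move prices, Condition (i) also maximizes the wealth she expects at every later date. A play places no restriction on the atomic players. They may collude, lose money on purpose, and borrow without limit. A statement about all plays therefore covers every objective that they might have.

Let $H_t$ be the house's revenue and $\Pi_t$ the atomic players' total profit in rounds $0,\dots,t-1$. Write $\ell_t(A)=\int_A(1-R_t)x_t\,d\mu$ for the net loss of the players in $A$ in round $t$. Because $\sum_i(d_i+a_i)(1-q_i/\pi_i)=MQ$, we recover (\ref{words2}):
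\begin{equation}\label{account}
H_t+\Pi_t=\sum_{r<t}\ell_r(\Theta)=W_0+\delta t-W_t .
\end{equation}
A subscript $\infty$ denotes the limit as $t\to\infty$.

\begin{defn}\label{comp}
Let $m\ge2$. A play is {\it $m$-competitive} if, in each round with $Q>0$, the vector $a$ is the sum of the wagers of $m$ atomic players, each of whom knows $q$ and maximizes her profit in that round given all other wagers. In a round with $Q=0$, we require $\pi_i\ge(1-1/m)q_i$ for all $i$.
\end{defn}

This is the solution concept of \cite{BM}, applied round by round. We will see that the last inequality is automatic when $Q>0$. We impose no budgets on the atomic players, but in a closed pool a finite budget turns out to suffice.

It remains to measure the crowd's bias. Write $\KL(\alpha\|\nu)=\sum_J\alpha_J\log(\alpha_J/\nu_J)$ for relative entropy, and let $\mathcal J=\{1,\dots,n\}^k$.

\begin{defn}\label{bias}
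We say that $\mu$ has {\it no ties} if, for $\mu$-almost every $p$ and every class $c$, the ratio $p_i^c/q_i^c$ has a unique maximizer $j_c(p)$, the player's {\it pick}. In that case, let $\nu$ be the distribution of $(j_1,\dots,j_k)$ under $\mu$, and set
\[
I=\min\left\{\KL(\alpha\|\nu):\ \alpha\text{ is a probability vector on }\mathcal J\text{ with marginals }q^1,\dots,q^k\right\}.
\]
The value $I=\infty$ is allowed.
\end{defn}

Every $\mu$ with a density has no ties. When $k=1$, we simply have $I=\KL(q\|\nu)$.

By the {\it basic setting}, we mean the assumptions of \cite{BM}: $k=1$, $n=2$, $\kappa>1/2$, and $p_1$ has a continuous positive density on $[0,1]$.

\section{Theoretical Results}\label{results}

We begin with two propositions about a single round. The first limits what diffuse players can lose. For $b\in(\mathbb R^n)^k$, define
\[
Z_b=\{p\in\Theta: p_i^c\le b_i^c\text{ for all }c,i\},\qquad \wid(b)=\max_c\sum_i(b_i^c-q_i^c)^+ .
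\]
Thus $Z_b$ contains the players who are content to abstain at the prices $b$. The players whose error is at most $\gamma$ form the set
\[
U_\gamma=\{p\in\Theta: e^{-\gamma}\le p_i^c/q_i^c\le e^{\gamma}\text{ for all }c,i\}.
\]

\begin{prop}\label{returns}
The following hold in every round.
\begin{enumerate}
\item If $j$ maximizes $p_i/q_i$, then $R_t(p)\ge q_j/\pi_j$.
\item If $p\in U_\gamma$, then $R_t(p)\ge e^{-2\gamma}\max\{1,\max_iq_i/\pi_i\}$.
\item For every Borel set $A$, we have $\ell_t(A)\le Q\sum_i(\pi_i-q_i)^+$. If $A\subset Z_b$, then $\ell_t(A)\le Q\wid(b)$.
\end{enumerate}
\end{prop}

By (i), a player who responds to the odds does at least as well as she would by always backing her pick, even when her beliefs are wrong.

\begin{proof}
Let $v=\max\{1,\max_ip_i/\pi_i\}$. Money is wagered on Outcome $i$ only if $p_i/\pi_i=v$, in which case each unit returns $vq_i/p_i\ge vq_j/p_j$. Money is withheld only if $v=1$, in which case each unit returns $1\ge vq_j/p_j$. Hence $R_t(p)\ge vq_j/p_j$. This gives (i) because $v\ge p_j/\pi_j$. It gives (ii) because, on $U_\gamma$, we have $q_j/p_j\ge e^{-\gamma}$ and $v\ge e^{-\gamma}\max\{1,\max_iq_i/\pi_i\}$.

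If the players in $A$ wager $d_i^A$ on Outcome $i$, then $\ell_t(A)=\sum_i(d_i^A/\pi_i)(\pi_i-q_i)$ and $d_i^A/\pi_i\le Q$. When $A\subset Z_b$, we can have $d_i^A>0$ only if $\pi_i\le b_i$. This proves (iii).
\end{proof}

The second proposition describes competition among atomic players. Write $\Var_q(y)=\sum_iq_iy_i^2-(\sum_iq_iy_i)^2$, and let $d/\pi$ be the vector with entries $d_i/\pi_i$.

\begin{prop}\label{nash}
For every $m\ge2$, an $m$-competitive play exists. In each round of any such play,
\begin{equation}\label{nash1}
\pi_i\ge\left(1-\frac1m\right)q_i\quad\text{for all }i,\qquad Q=\max_i\frac{d_i}{\pi_i}\le\frac{2W_t}{q_{\min}} .
\end{equation}
If $Q>0$, then also
\begin{equation}\label{nash2}
\frac{\Var_q(d/\pi)}{mQ}\le\Pi_{t+1}-\Pi_t\le\frac Qm .
\end{equation}
\end{prop}

The proof is in Appendix \ref{appA}. In particular, $\Pi_t$ is nondecreasing. In a closed pool, it follows that $W_t\le1$ and that the atomic players never stake more than $2/(\kappa q_{\min})$ in a round.

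\begin{thm}\label{main}
Consider a closed pool, and suppose that $\mu$ has no ties.
\begin{enumerate}
\item For each $\varepsilon>0$ and all $\kappa$ sufficiently close to $1$, every play satisfies
\[
\sup_t\Pi_t\le1-e^{-I}+\varepsilon\qquad\text{and}\qquad H_\infty\ge e^{-I}-\varepsilon .
\]
\item If $m\to\infty$ and $m(1-\kappa)\to0$, then uniformly over $m$-competitive plays,
\[
\Pi_\infty\to1-e^{-I},\qquad H_\infty\to e^{-I},\qquad W_\infty\to0 .
\]
\item Every $m$-competitive play satisfies $\Pi_\infty\le1/(1+mM)$.
\end{enumerate}
\end{thm}

Taking $m=\lfloor M^{-1/2}\rfloor$ shows that the supremum of $\Pi_t$ over all plays and horizons tends to $1-e^{-I}$ as $\kappa\uparrow1$. Part (iii) shows that competition does eliminate the profit once $m$ is much larger than $1/(1-\kappa)$.

The idea is easiest to see when $k=1$. Let $X_i$ be the wealth of the players who pick Outcome $i$, and consider
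\[
\rho=\prod_i\left(X_i/q_i\right)^{q_i}.
\]
This quantity starts at $e^{-I}$. It is at most the crowd's wealth, with equality when $X$ is proportional to $q$. By Proposition \ref{returns}(i), each round multiplies it by at least
\begin{equation}\label{factor}
\prod_i(q_i/\pi_i)^{q_i}=\kappa\,e^{\KL(q\|\kappa\pi)} .
\end{equation}
Only the take can reduce $\rho$. The atomic players can therefore hope to win just the excess of the crowd's wealth over $\rho$, and any mispricing wastes part of that excess.

This also explains (ii). With $m$ competitors, prices stay within $O(1/m)$ of the truth. The crowd's wealth is then redistributed slowly, so its bias lasts for about $m$ rounds. The profit in each round is of order $1/m$, while the waste is only of order $1/m^2$. Appendix \ref{appB} gives the full proof.

The next result confirms the narrative of Section \ref{intro} for closed pools with a small take.

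\begin{cor}\label{narrative}
Consider a closed pool in the basic setting. Without atomic players, prices and revenues are uniquely determined, and $H_\infty\to1$ as $\kappa\uparrow1$. Atomic wagers never lower the first round's revenue. However, in the limit of Theorem \ref{main}(ii), total revenue tends to
\[
\left(\frac{\mu\{p_1>q_1\}}{q_1}\right)^{q_1}\left(\frac{\mu\{p_2>q_2\}}{q_2}\right)^{q_2},
\]
which is less than $1$ unless $\mu\{p_1>q_1\}=q_1$.
\end{cor}

\begin{proof}
The displayed quantity is $e^{-I}$. Since $\pi_1+\pi_2>1$, we have $d_i=W_t\{p_i>\pi_i\}$ in every round. When $a=0$, the price $\pi_1$ is therefore the unique solution in $(M,1)$ of $d_1/\pi_1=d_2/\pi_2$. With atomic wagers, some price $\pi_i$ in the first round is no higher than it would be without them. Then $Q\ge d_i/\pi_i$ is no lower.

Now let $a=0$ throughout, and let $P_t=\kappa\pi_1=d_1/(d_1+d_2)$ in round $t$. The backers of Outcome $i$ leave that round with $q_iQ_t$. If $P_{t+1}>P_t$, then the next round has $d_1\le q_1Q_t$ and $d_2\ge q_2Q_t$, so $P_{t+1}\le q_1$. Likewise, $P_{t+1}<P_t$ implies $P_{t+1}\ge q_1$. Thus $P_t$ moves monotonically toward $q_1$ without crossing it. By symmetry, assume that $P_0\le q_1$.

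Wagers on Outcome 2 then always lose. Wagers on Outcome 1 gain only during an initial run of rounds, in which every player with $p_1>q_1$ makes them. Since $W_t\le1$, the product of their returns over this run is at most $1/\nu_1$. Hence $x_t\le1/\nu_1$ everywhere. The abstainers occupy an interval of length $M$, so $W_t\le Q_t/\kappa+CM$, where $C$ depends only on $\mu$ and $q$. Finally, $M\sum_tQ_t\le1$ gives $Q_t\to0$, and so $H_\infty=1-W_\infty\ge1-CM$.
\end{proof}

We turn to open pools, where the crowd deposits one unit per round. Let
\[
\gamma_0=\inf\{\gamma>0:\mu(U_\gamma)>0\}.
\]
This is the error of the most accurate diffuse players. It is zero exactly when $q$ lies in the support of $\mu$.

\begin{thm}\label{open}
Consider an open pool.
\begin{enumerate}
\item For every $\kappa\in(0,1)$ and every play,
\[
\limsup_{t\to\infty}\frac{\Pi_t}{t}\le\frac{8k\,\gamma_0^{1/3}}{1-\kappa}.
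\]
\item In the basic setting, there are unique $Q^\star>0$ and $\pi_i^\star\in(q_i,1)$ with $\pi_1^\star+\pi_2^\star=1/\kappa$ and
\begin{equation}\label{steady}
\mu\{p_i>\pi_i^\star\}=Q^\star(\pi_i^\star-q_i),\qquad i=1,2 .
\end{equation}
For a suitable $x_0$, the play without atomic wagers has prices $\pi^\star$ and revenue $h^\star=MQ^\star$ in every round. For every $x_0$ and every play,
\[
\liminf_{t\to\infty}\frac{H_t}{t}\ge h^\star .
\]
\end{enumerate}
\end{thm}

The bound in (i) depends neither on $n$ nor on the mass of the accurate players. We do not claim that its exponent is optimal.

The difficulty is that abstainers accumulate wealth of order $t$. An atomic player might hope to draw them into a few enormous rounds. Proposition \ref{returns}(iii) prevents this. Players who abstain together at prices that leave no profitable bet cannot later lose more, as a group, than the house collects. Example \ref{ex3} shows that manipulation can succeed when there are no accurate players.

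The same observation leads to our last theorem. Definitions \ref{round} and \ref{play} apply without change when $\kappa$ depends on the round.

\begin{thm}\label{anneal}
Consider a closed pool with $\gamma_0=0$ and $\mu(\{q\})=0$. Let the take in round $t$ be $1-\kappa_t=\beta^{t+1}$, where $\beta\in(0,1)$. For each $\varepsilon>0$ and all $\beta$ sufficiently close to $1$, every play satisfies
\[
H_\infty\ge1-\varepsilon\qquad\text{and}\qquad\limsup_{t\to\infty}\Pi_t\le\varepsilon .
\]
\end{thm}

Roughly, each diffuse player begins to bet when the take is just low enough to attract her. At that point the take absorbs nearly all of her error. Her money is gone before the take has fallen enough to leave much for anyone else. Theorems \ref{open} and \ref{anneal} are proved in Appendix \ref{appC}.

\section{Numerical Results}\label{examples}

All values in this section come from closed-form expressions.

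\begin{example}\label{ex1}
We return to the first example in \cite{BM}, where beliefs are uniform and $q_1=0.9$. Here $\nu=(0.1,0.9)$ and $e^{-I}=9^{-0.8}\approx0.172$.

Take a closed pool and the limit in Theorem \ref{main}(ii). By (\ref{nash1}), the first net pool tends to $\max_i\nu_i/q_i=9$. Without atomic players, it is $(1-M)/(1+M)\to1$. The house thus sees its revenue multiplied by nine at first, but it ends with $17.2\%$ of the crowd's money instead of all of it.

In an open pool, (\ref{steady}) gives $\pi_i^\star=q_i+M(1-q_i)$ and $h^\star=1-M$. At a $20\%$ take, the house collects at least $75\%$ of the deposits in the long run, whatever the atomic players do.
\end{example}

\begin{example}\label{ex2}
A small blind spot can be very costly if the whole crowd shares it. Let $k=n=2$, with $q_1^1=0.49$ and $q_1^2=0.51$. Suppose that no diffuse player distinguishes the classes, so that $p_1^1=p_1^2$, and that this common value is uniform on $[0,1]$.

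Everyone who picks Outcome 1 in the second class also picks it in the first. No reweighting can then have the required marginals, and $I=\infty$. In the limit of Theorem \ref{main}(ii), the atomic players win everything.
\end{example}

\begin{example}\label{ex3}
In Theorem \ref{open}, the presence of accurate players cannot be replaced by the assumption that the undisturbed pool offers no profitable bet.

Consider an open pool with $k=n=2$ and $\kappa>1/2$, so that $M<1$. Let $q^1=q^2=(1-\varepsilon,\varepsilon)$, with $\varepsilon$ small. {\it Weak} players have mass $1-\varepsilon$ and beliefs $p^1=(0,1)$, $p^2=q^2$. {\it Sharp} players have mass $\varepsilon$ and beliefs $p^1=(1,0)$, $p^2=(1-M/2,M/2)$.

Without atomic players, the following is a steady state. Nobody bets in the second class, at the prices $(1,M)$. In the first class,
\[
\pi=\bigl(1-\varepsilon+\varepsilon M,\ \varepsilon+(1-\varepsilon)M\bigr),\qquad Q=2/M,
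\]
and the sharp and weak players stake their entire bankrolls, $\pi_1Q$ and $\pi_2Q$. Each group loses its deposits over a cycle. Every price exceeds the true probability, and the house collects one unit per round on average.

Now let an atomic player enter in a round of the second class. She holds prices at $(1+3M/4,M/4)$ in that class and at $(M+\varepsilon,1-\varepsilon)$ in the first, by wagering $a_i=\pi_iQ-d_i$ with $Q=\max_id_i/\pi_i$. The weak players behave as before. The sharp players are drawn onto the longshot in the second class, and their return over a cycle is at most $4\varepsilon/M^2$. Their wealth converges to a level of order $\varepsilon$, which removes the atomic player's competition in the first class. The weak players eventually bring $2+O(\varepsilon)$ to each round of that class. Consequently,
\[
H_t/t\to M+O(\varepsilon)\qquad\text{and}\qquad\Pi_t/t\to1-M+O(\varepsilon).
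\]
The strategy needs only finite capital. At a $20\%$ take, the house earns about $32$ units in the round of entry. Its long-run revenue then falls by about three quarters.
\end{example}

\appendix

\section{Proof of Proposition \ref{nash}}\label{appA}

\step{1}{The atomic players' best responses.}

Consider a round with $Q>0$. Suppose that one atomic player wagers $w_i$ on Outcome $i$ and that all other players together wager $o_i$. Put $T_i=o_i+w_i$, $T=\sum_iT_i$, and $s_i=w_i/T_i$. Her profit is
\begin{equation}\label{profit}
\kappa T\sum_iq_is_i-\sum_iw_i=\sum_io_i-T\left(1-\kappa+\kappa\sum_i\frac{q_io_i}{T_i}\right).
\end{equation}
The right side is concave in $(\log T_i)_i$, so her first-order conditions are both necessary and sufficient. The derivative of (\ref{profit}) in $w_i$ is $(1-s_i)q_i/\pi_i-\vartheta$, where $\vartheta=1-\kappa\sum_jq_js_j>0$. The conditions therefore read
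\begin{equation}\label{foc}
s_i=\left(1-\frac{\vartheta\pi_i}{q_i}\right)^+ .
\end{equation}
Since $\sum_i(q_i-\vartheta\pi_i)^+=1-\vartheta/\kappa+\sum_i(\vartheta\pi_i-q_i)^+$, the definition of $\vartheta$ is equivalent, given (\ref{foc}), to
\begin{equation}\label{theta}
\sum_i(\vartheta\pi_i-q_i)^+=M .
\end{equation}
The left side vanishes at $\vartheta=0$, is at least $M$ at $\vartheta=1$, and is strictly increasing wherever it is positive. Thus (\ref{foc}) and (\ref{theta}) define continuous functions $\vartheta(\pi)\in(0,1]$ and $s(\pi)$. In particular, all $m$ players make the same wagers.

\step{2}{The bounds.}

When $Q=0$, (\ref{nash1}) holds by definition. When $Q>0$, let $\sigma_i=ms_i=1-d_i/(\pi_iQ)\in[0,1]$. Then $\pi_i\ge\vartheta\pi_i\ge(1-s_i)q_i\ge(1-1/m)q_i$. By (\ref{theta}), some $\sigma_i$ is zero. This proves (\ref{nash1}).

The total atomic profit is $Q\sum_i\sigma_i(q_i-\pi_i)$, which is at most $Q/m$. If $\sigma_i>0$, then (\ref{foc}) gives $q_i-\pi_i=q_i(s_i-\kappa\sum_jq_js_j)/\vartheta$. The profit is therefore
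\[
\frac{Q}{m\vartheta}\left(\sum_iq_i\sigma_i^2-\kappa\Bigl(\sum_iq_i\sigma_i\Bigr)^2\right)\ge\frac Qm\Var_q(\sigma)=\frac{\Var_q(d/\pi)}{mQ}.
\]

\step{3}{Existence.}

It suffices to construct one round. Let $\mathcal P=\{\pi:\pi_i\ge q_i/4,\ \sum_i\pi_i=1/\kappa\}$. For $\pi\in\mathcal P$, let $\mathcal D(\pi)$ be the set of vectors $d/\pi$ that arise from Definition \ref{round}(i). Up to null sets, the admissible $f$ are the maximizers of $\int\sum_if_i(p_i/\pi_i-1)x_t\,d\mu$ over a weakly compact convex subset of $L^2(x_t\,d\mu)^n$. By Berge's theorem, $\mathcal D$ has nonempty convex values and a compact graph.

Put $y_i=1-ms_i(\pi)$ and $\lambda_i=(\vartheta(\pi)\pi_i-q_i)^+/M$. The $\lambda_i$ sum to one, and $\lambda_i>0$ implies that $y_i=1$ and $\pi_i>q_i$. Fix $\varepsilon>0$. To each $D\in\mathcal D(\pi)$, associate
\[
Q=\sum_i\lambda_i(D_i+\varepsilon)>0,\qquad z_i=D_i+\varepsilon-Qy_i .
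\]
Then $\sum_i\lambda_iz_i=0$, and $z$ is affine in $D$. Kakutani's theorem gives $\pi$ and $D\in\mathcal D(\pi)$ such that $\pi$ maximizes $\pi'\cdot z$ over $\pi'\in\mathcal P$.

It follows that $z_i=\max_jz_j$ whenever $\pi_i>q_i/4$. This includes every $i$ with $\lambda_i>0$, so the maximum is zero. If $\pi_i=q_i/4$, then $s_i\ge3/4$, so $y_i<0$ and $z_i>0$, a contradiction. Hence $z=0$, and $y>0$.

Letting $\varepsilon\downarrow0$ along a subsequence, we obtain $\pi$, $Q\ge0$, and $D\in\mathcal D(\pi)$ with $D=Qy$ and $y\ge0$. Let each atomic player wager $s_i\pi_iQ$ on Outcome $i$. Then Definition \ref{round} is satisfied. If $Q>0$, these wagers are best responses by Step 1. If $Q=0$, then $y\ge0$ gives $\pi_i\ge(1-1/m)q_i$ as in Step 2. \qed

\section{Proof of Theorem \ref{main}}\label{appB}

\step{1}{Definition and properties of $\rho$.}

For $X\in\mathbb R_{\ge0}^{\mathcal J}$, write $|X|=\sum_JX_J$ and $X_i^c=\sum_{J:J_c=i}X_J$. Call $X$ {\it balanced} if $X_i^c=|X|q_i^c$ for all $c$ and $i$. Define
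\[
\rho(X)=\inf_h\sum_JX_J\exp\left(\sum_ch^c_{J_c}\right),
\]
where $h\in(\mathbb R^n)^k$ ranges over the subspace on which $\sum_iq_i^ch_i^c=0$ for every $c$. We need four facts.

\begin{enumerate}[label=(\alph*)]
\item {\it $\rho$ is nondecreasing and continuous, and $0\le\rho(X)\le|X|$.} Only continuity needs comment. As an infimum of linear functions, $\rho$ is homogeneous and upper semicontinuous. It is lower semicontinuous because $X'\to X$ implies that eventually $X'\ge(1-\varepsilon)X$.

\item {\it If $X$ is balanced, then $\rho(X)=|X|$.} This follows from Jensen's inequality.

\item {\it If $X'_J=X_Jr_{J_c}$ for a class $c$ and $r\in(0,\infty)^n$, then $\rho(X')=\rho(X)\prod_ir_i^{q_i^c}$.} To see this, translate $h_i^c$ by $\log r_i-\sum_jq_j^c\log r_j$.

\item {\it $\rho(\nu)=e^{-I}$.} By the Gibbs variational formula,
\[
\log\rho(\nu)=\inf_h\max_\alpha\left\{\sum_{c,i}\alpha_i^ch_i^c-\KL(\alpha\|\nu)\right\},
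\]
where $\alpha$ ranges over the probability vectors on the support of $\nu$. This set is compact and convex, so Sion's minimax theorem lets us exchange the two operations. The infimum over $h$ of the first term is $0$ if $\alpha$ is balanced and $-\infty$ otherwise.
\end{enumerate}

Below, $\Theta_J$ is the set of beliefs whose picks are unique and equal to $J$.

\step{2}{Proof of (i).}

For $\eta\in(0,1)$, let $A^\eta$ be the set of $p$ with unique picks such that $p^c_{j_c(p)}\ge q^c_{j_c(p)}+2\eta$ for all $c$. A unique pick $j$ satisfies $p_j>q_j$, so $\mu(A^\eta)\to1$ as $\eta\downarrow0$. Put $X_t=(W_t(A^\eta\cap\Theta_J))_J$ and $\rho_t=\rho(X_t)$. By (a) and (d), we can fix $\eta$ with $\rho_0\ge e^{-I}-\varepsilon$. Assume that $M\le\eta^2$.

By Proposition \ref{returns}(i), (a), (c), and (\ref{factor}), every round satisfies
\[
\rho_{t+1}\ge\kappa\,e^{\KL(q\|\kappa\pi)}\rho_t\ge\kappa\rho_t .
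\]
There are two cases.

Suppose first that $\pi_i<q_i+2\eta$ for all $i$. Every player in $A^\eta$ then stakes all of her wealth, so $Q_t/\kappa\ge|X_t|\ge\rho_t$. Hence
\[
MQ_t\ge(1-\kappa)\rho_t\ge\rho_t-\rho_{t+1}.
\]

Suppose instead that $\pi_i\ge q_i+2\eta$ for some $i$. Since $\pi_i\le1/\kappa$, we have $\kappa\pi_i\ge\pi_i-M\ge q_i+\eta$. Pinsker's inequality gives $\KL(q\|\kappa\pi)\ge2\eta^2$. As $\kappa\ge e^{-M}\ge e^{-\eta^2}$, we get $\rho_{t+1}\ge e^{\eta^2}\rho_t$.

In both cases, $H_t+\rho_t$ does not decrease. Therefore
\[
\Pi_t=1-W_t-H_t\le1-\rho_t-H_t\le1-\rho_0 .
\]

Now suppose that $H_\infty<\rho_0$. Then $\rho_t\ge\rho_0-H_\infty>0$ for all $t$, while $\sum_tQ_t<\infty$. The first case can occur only finitely often, so $\rho_t\to\infty$. But the crowd is paid at most $Q_t$ in round $t$, so $\rho_t\le W_t\le1+\sum_rQ_r$. This contradiction shows that $H_\infty\ge\rho_0$.

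\step{3}{Competitive plays almost preserve $\rho$.}

Fix an integer $\Lambda\ge1$, and set $C=2/q_{\min}$. In this step and the next, error terms refer to the limit $m\to\infty$, $mM\to0$. They are uniform over $m$-competitive plays and times $t\le\Lambda m$.

Proposition \ref{nash} gives $W_t\le1$ and $Q_t\le C$. Together with $\sum_i\pi_i=1+M$, it also gives
\[
|\pi_i-q_i|\le M+1/m\le2/m,\qquad x_t\le(1-1/m)^{-\Lambda m}\le4^\Lambda
\]
once $mM\le1$.

Let $A_m$ be the set of $p$ with unique picks that have the following property: in each class $c$, and at all positive prices within $2/m$ of $q^c$ in each coordinate, the only optimal choice is to stake everything on $j_c(p)$. For large $m$ this set is open in $\Theta$, and it eventually contains any given $p$ with unique picks. Thus $W_t(\Theta\setminus A_m)\le4^\Lambda\mu(\Theta\setminus A_m)=o(1)$.

We now put $X_t=(W_t(A_m\cap\Theta_J))_J$. In a round of class $c$,
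\begin{equation}\label{approx}
W_t=|X_t|+o(1),\qquad \frac{d_i}{\pi_i}=\frac{(X_t)_i^c}{q_i^c}+o(1),\qquad (X_{t+1})_J=(X_t)_J\,\frac{q^c_{J_c}}{\pi_{J_c}} .
\end{equation}
Moreover, $\KL(q\|\kappa\pi)\le\sum_i(q_i-\kappa\pi_i)^2/(\kappa\pi_i)=O(m^{-2})$. Since $X_0\le\nu$, Step 1 and (\ref{factor}) yield
\begin{equation}\label{rhoup}
\rho(X_t)\le e^{-I}\exp\bigl(\Lambda m\cdot O(m^{-2})\bigr)=e^{-I}+o(1).
\end{equation}

\step{4}{Proof of (ii) and (iii).}

Let $V(X)=\sum_c\Var_{q^c}(X^c/q^c)$. This function is continuous and vanishes exactly at balanced vectors. By (a), (b), and compactness,
\[
\omega(y)=\max\{|X|-\rho(X):|X|\le1,\ V(X)\le y\}
\]
tends to zero as $y\downarrow0$.

Since $\Pi_\infty\le1$, (\ref{nash2}) shows that the sum of $\Var_q(d/\pi)$ over all rounds is at most $Cm$. Rounds with $Q=0$ contribute nothing to this sum. For large $m$, the first $\Lambda m$ rounds contain at least $\Lambda m/(2k)$ disjoint cycles through the classes. On one of them, starting at a time $\tau$, the sum is at most $2kC/\Lambda$.

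During this cycle, $X_t$ changes by $O(1/m)$. So (\ref{approx}) gives $V(X_\tau)\le2kC/\Lambda+o(1)$, and (\ref{rhoup}) gives
\[
W_\tau\le e^{-I}+\omega(3kC/\Lambda)+o(1).
\]
Also, $H_\tau\le MC\Lambda m=o(1)$. Therefore
\[
\Pi_\infty\ge\Pi_\tau=1-W_\tau-H_\tau\ge1-e^{-I}-\omega(3kC/\Lambda)-o(1).
\]
As $\Lambda$ is arbitrary, $\liminf\Pi_\infty\ge1-e^{-I}$. Part (i) gives $\liminf H_\infty\ge e^{-I}$. Since $\Pi_\infty+H_\infty+W_\infty=1$ and $W_\infty\ge0$, this proves (ii).

Finally, (\ref{nash2}) gives $H_\infty\ge mM\,\Pi_\infty$. Combined with $\Pi_\infty+H_\infty\le1$, this proves (iii). \qed

\section{Proofs of Theorems \ref{open} and \ref{anneal}}\label{appC}

Let $S_t=\sum_{r<t}Q_r$. Given $\eta\in(0,1/(2k)]$, call a round {\it good} if $\pi_i\ge(1-\eta)q_i$ for all $i$, and {\it bad} otherwise. In a good round,
\begin{equation}\label{good}
\sum_i(\pi_i-q_i)^+=M+\sum_i(q_i-\pi_i)^+\le M+\eta .
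\end{equation}
Let $N_t$ be the number of bad rounds before time $t$. Steps 1 and 2 apply to both kinds of pool and allow the take to vary.

\step{1}{Bad rounds are rare.}

Let $0<\gamma<\eta$ with $\mu(U_\gamma)>0$. In a bad round, some outcome has $q_i/\pi_i>e^\eta$, so the players in $U_\gamma$ stake everything. The crowd stakes at most $nQ$ in any round, because $d_i>0$ implies $\pi_i\le1$. Suppose that $N_t\ge1$, and let $r$ be the last bad round before $t$. By Proposition \ref{returns}(ii),
\[
\mu(U_\gamma)\,e^{\eta(N_t-1)-2\gamma t}\le W_r(U_\gamma)\le nS_t .
\]
In every case, then,
\begin{equation}\label{bad}
N_t\le1+\frac1\eta\left(2\gamma t+\log^+\frac{nS_t}{\mu(U_\gamma)}\right).
\end{equation}

\step{2}{The wealth of the active players after a good cycle.}

Suppose that rounds $t-k,\dots,t-1$ are all good. Let $b^c$ be the price vector of the one in class $c$. Then
\begin{equation}\label{cycle}
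\wid(b)\le\max_{t-k\le r<t}M_r+\eta,\qquad W_t(\Theta\setminus Z_b)\le2\sum_{r=t-k}^{t-1}\frac{Q_r}{\kappa_r}+2k\delta .
\end{equation}
The first bound is (\ref{good}). For the second, note that each $p\notin Z_b$ stakes everything in at least one of these rounds, say $r$. Returns in good rounds are at most $(1-\eta)^{-1}$, and $(1-\eta)^{-k}\le2$. Thus $x_t(p)\le2x_r(p)+2k\delta$. The total stake in round $r$ is $Q_r/\kappa_r$, so integration gives the claim.

\step{3}{Proof of Theorem \ref{open}(i).}

We prove a stronger statement, which is needed in Step 5. Let $\gamma<(4k)^{-3}$ with $\mu(U_\gamma)>0$, and let $A_0\supset A_1\supset\cdots$ be Borel sets. We claim that
\begin{equation}\label{strong}
\sum_{r<t}\ell_r(A_r)\le H_t+\frac{8k\gamma^{1/3}}{1-\kappa}\,t+o(t),
\end{equation}
uniformly over plays and over such sequences of sets.

Since $\ell_r(A_r)\le W_r(A_r)+1-W_{r+1}(A_{r+1})$, the left side is at most $W_0+t$. We may therefore assume that $H_t=MS_t\le W_0+t$. Set $\eta=\gamma^{1/3}$ and $K=1/\eta\ge4k$. Define
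\[
E_r=\inf\{W_r(A_r\setminus Z_b):\wid(b)\le M+\eta\},\qquad g_r=\ell_r(A_r)-(M+\eta)Q_r .
\]
If $\wid(b)\le M+\eta$, Proposition \ref{returns}(iii) gives $\ell_r(A_r\setminus Z_b)\ge g_r$. Hence
\[
E_{r+1}\le W_{r+1}(A_r\setminus Z_b)\le W_r(A_r\setminus Z_b)+1-g_r .
\]
Taking the infimum over $b$, we find that $g_r+E_{r+1}-E_r\le1$. In a good round, Proposition \ref{returns}(iii) and (\ref{good}) also give $g_r\le0$. With $\psi_r=(E_r-K)^+$, these two facts imply that
\begin{equation}\label{cases}
g_r+\psi_{r+1}-\psi_r\le
\begin{cases}
0&\text{if round $r$ is good and }E_{r+1}\le K,\\
1&\text{if round $r$ is good and }E_{r+1}>K,\\
K+1&\text{if round $r$ is bad.}
\end{cases}
\end{equation}

We count the times $r\le t$ with $E_r>K$. At most $k(N_t+1)$ times are not immediately preceded by $k$ good rounds. At any other time, $E_r>K$ and (\ref{cycle}) force $Q_{r-k}+\dots+Q_{r-1}>\kappa K/4$. This happens at most $4kS_t/(\kappa K)$ times. Summing (\ref{cases}) now gives
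\[
\sum_{r<t}\ell_r(A_r)-H_t\le W_0+\eta S_t+(K+k+1)(N_t+1)+\frac{4kS_t}{\kappa K}.
\]
Use (\ref{bad}), $S_t\le(W_0+t)/M$, and $K+k+1\le2K$. The right side is then at most
\[
\left(\frac\kappa{1-\kappa}+4+\frac{4k}{1-\kappa}\right)\eta t+o(t)\le\frac{8k\eta}{1-\kappa}\,t+o(t).
\]
This proves (\ref{strong}).

If $\gamma_0<(4k)^{-3}$, part (i) follows from (\ref{account}) by taking $A_r=\Theta$ and letting $\gamma\downarrow\gamma_0$. Otherwise its right side exceeds $1$, and (\ref{account}) alone suffices.

\step{4}{The steady state in the basic setting.}

The constraints on $\pi^\star$ confine $\pi_1$ to the nonempty interval
\[
\bigl(\max\{q_1,M\},\ \min\{1,q_1+M\}\bigr).
\]
Let $F_i=\mu\{p_i>\pi_i\}/(\pi_i-q_i)$. As a function of $\pi_1$, the ratio $F_1/F_2$ is continuous and strictly decreasing on this interval. It tends to $\infty$ at the left end and to $0$ at the right end. Thus (\ref{steady}) has a unique solution.

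The sets $G_i=\{p_i>\pi_i^\star\}$ are disjoint, and $h^\star=\mu(G_1)+\mu(G_2)$. Let $x_0=\pi_i^\star/(\pi_i^\star-q_i)$ on $G_i$, and let $x_0=1$ elsewhere. At the prices $\pi^\star$, we then have $d_i=\pi_i^\star Q^\star$, and the wealth on $G_i$ does not change from round to round. This is the required play.

\step{5}{The revenue bound in Theorem \ref{open}(ii).}

Fix a play and a large $t$. We may assume that $S_t\le Q^\star t$, since otherwise $H_t\ge h^\star t$. Let $L(K)$ be the number of $r<t$ with $Q_r>K$. Because $\int_1^{\sqrt t}L(K)\,dK\le S_t$, there is a $K\in[1,\sqrt t\,]$ with $KL(K)\le2Q^\star t/\log t$. Fix it, and write $L=L(K)$. Then $K$, $L$, and $KL$ are all $o(t)$. Call a round $r<t$ {\it quiet} if $Q_r\le K$.

Label each round with an outcome $i$ for which $\pi_i\le\pi_i^\star$. In a round labeled $i$, the players in $G_i$ stake everything on Outcome $i$. Therefore
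\begin{equation}\label{label}
W_r(G_i)\le Q_r,\qquad W_{r+1}(G_i)\le Q_r+1,\qquad \ell_r(G_i)\le Q_r(\pi_i^\star-q_i)=\frac{\mu(G_i)Q_r}{Q^\star}.
\end{equation}
Let $t'$ be the last quiet round, let $i$ be its label, and let $j$ be the other outcome. Let $s$ be the last quiet round labeled $j$, with $s=-1$ if there is none. Let $s'$ be the first quiet round after $s$. Then $t-t'$ and $s'-s$ are at most $L+1$, and every quiet round in $[s',t']$ is labeled $i$.

By (\ref{label}), the players in $G_i$ lose at least $(t'-s')\mu(G_i)-K$ during $[s',t')$. Each maximal run of rounds in this interval that are not quiet follows a quiet round labeled $i$. Their net loss during the run is thus at most $K+1$ plus its length. All such runs together account for at most $(K+2)L=o(t)$. Applying the last bound in (\ref{label}) to the quiet rounds, we obtain
\begin{equation}\label{late}
H_{t'}-H_{s'}\ge h^\star(t'-s')-o(t).
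\end{equation}

It remains to show that $H_{s'}\ge h^\star s'-o(t)$. This is clear if $s=-1$. Otherwise, take $A_r=G_1\cup G_2$ for $r<s$ and $A_r=G_i$ for $r\ge s$. Since $\gamma_0=0$, we can apply (\ref{strong}) at time $s'$ with arbitrarily small $\gamma$. Using $W_s(G_j)\le K$ and $W_{s'}(G_i)\le K$, we get
\[
H_{s'}+o(t)\ge\sum_{r<s}\ell_r(G_j)+\sum_{r<s'}\ell_r(G_i)\ge s\mu(G_j)+s'\mu(G_i)-2K=h^\star s'-o(t).
\]
Adding (\ref{late}) gives $H_t\ge h^\star t-o(t)$.

\step{6}{Proof of Theorem \ref{anneal}.}

By (\ref{account}), it suffices to bound $H_\infty$ from below, and we may assume that $H_\infty\le1$. Let $\zeta$ be the reciprocal of a large integer, and set $\eta=\zeta^2$. Put $y_j=n-j\eta$, and let $j^\star$ be the integer with $y_{j^\star+1}=\zeta$. For $0\le j\le j^\star$, {\it phase $j$} consists of the rounds with $y_{j+1}<M_t\le y_j$.

Let $\Lambda=1/\log(1/\beta)$. Error terms below refer to $\Lambda\to\infty$ with $\zeta$ fixed, and they are uniform over plays. We have $M_t\le y$ exactly when $t+1\ge\Lambda\log(1+1/y)$. So each phase has a length of order $\Lambda$, and the last one ends at a time $t^\star=O(\Lambda)$. Moreover, $S_{t^\star}\le1/\zeta$. Since (\ref{bad}) holds for every small $\gamma$, we get $N_{t^\star}=o(\Lambda)$.

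Each phase therefore contains a number of order $\Lambda$ of disjoint blocks of $k$ consecutive good rounds. On one of these blocks, the sum of the $Q_r$ is $o(1)$. Let $t_j$ be the time just after this block in phase $j$. Since $1/\kappa_r\le n+1$ there, Step 2 provides $b_j$ with
\[
\wid(b_j)\le y_j+\eta\qquad\text{and}\qquad W_{t_j}(\Theta\setminus Z_{b_j})=o(1).
\]

Let $A=\Theta\setminus Z_{b_{j^\star}}$. By time $t_{j^\star}$, the players in $A$ have lost $\mu(A)-o(1)$. We now bound this loss from above.

Before time $t_0$, we have $M_t\ge n-1$. When all entries of $b$ equal $1$, we have $Z_b=\Theta$ and $\wid(b)=n-1$. Proposition \ref{returns}(iii) thus gives $\ell_t(A)\le M_tQ_t$ in these rounds.

For $t_j\le t<t_{j+1}$, we have $M_t>y_{j+2}$, and hence $\wid(b_j)\le M_t+3\eta$. The players in $A\cap Z_{b_j}$ lose at most $(M_t+3\eta)Q_t$ in each such round. Over the whole interval, the other players in $A$ lose at most their wealth at time $t_j$, which is $o(1)$.

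Summing these bounds, we find that
\[
\mu(A)\le H_\infty+3\eta S_{t^\star}+o(1)\le H_\infty+3\zeta+o(1).
\]
Finally, $\wid(b_{j^\star})\le\zeta+2\eta\le3\zeta$. Therefore
\[
H_\infty\ge1-\mu\{p:p_i^c\le q_i^c+3\zeta\text{ for all }c,i\}-3\zeta-o(1).
\]
As $\zeta\downarrow0$, the set on the right decreases to $\{q\}$, which has measure zero. Choosing first $\zeta$ and then $\beta$ completes the proof. \qed

\end{document}
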